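# Scaled Conjugate Gradient Algorithms: Global Convergence for Quasiconvex Functions and Exponential Worst-Case Complexity of the Spectral Scaling

Claude

*Autonomous unpublished manuscript*

Andrei's scaled conjugate gradient algorithm SCALCG is known to converge for strongly convex functions with Lipschitz gradient. We remove both assumptions. For every continuously differentiable quasiconvex function with a bounded initial level set, and all Wolfe steplengths, the spectral and anticipative versions give $\liminf\|g_k\|=0$. For pseudoconvex functions they give $g_k\to0$.

We then determine the worst case of the underlying memoryless iteration on quasiconvex functions with $L$-Lipschitz gradient and initial optimality gap at most $F$. Put $K=LF/\varepsilon^2$. With the spectral scaling, a gradient of norm below $\varepsilon$ is found within $\exp(O(K))$ iterations. If the Armijo parameter is at most $1/2$, then $\exp(\Omega(K))$ iterations can be needed, even for strongly convex functions of two variables and strong Wolfe steps. With Shanno's scaling and strong Wolfe steps, $O(K)$ iterations suffice. Finally, if the Armijo parameter is below $1/2$, a scaling within constant factors of Shanno's can fail to converge on a smooth quasiconvex function.

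Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Memoryless BFGS method, scaling, quasiconvexity, iteration complexity

## 1. INTRODUCTION

Consider the problem

$$\min f(x),\tag{1}$$

where $f:R^n\to R$ is continuously differentiable. The algorithm SCALCG of Andrei [1] searches along scaled memoryless BFGS directions, which go back to Perry and to Shanno [10]. Theorem 2 of [1] states that the gradients tend to zero when $f$ is strongly convex with Lipschitz gradient. Its proof uses an incorrect inequality, and was repaired by Babaie-Kafaki [2].

For his own scaling, Shanno [11] proved convergence on convex functions under bounds on the Hessian. For general smooth functions he showed that the iterates cannot converge to a nonstationary point. The full BFGS method converges on smooth convex functions with bounded level sets (Powell [7]), and Ding, Jin, Yang and Zhou [5] obtained an $O(\varepsilon^{-2})$ iteration bound for it in the convex case.

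Some restriction on $f$ is necessary, as the examples of Powell [9], Dai [3] and Diao [4] show. Diao's function is smooth and bounded below, with Lipschitz gradient. His example applies to the memoryless directions for every scaling.

We show that convexity of the level sets is enough for SCALCG. We also show that the scaling parameter, which has no effect under exact line searches, decides the behaviour under inexact ones. Depending on it, the worst-case number of iterations is linear in $LF/\varepsilon^2$, exponential in $LF/\varepsilon^2$, or infinite.

Section 2 gives the basic estimates for the direction, and Section 3 states the algorithm. Section 4 proves global convergence. Section 5 compares the scalings through upper and lower bounds.

## 2. THE METHOD

Let $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Starting with $d_0=-g_0$, the method takes $x_{k+1}=x_k+\alpha_kd_k$ and

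$$d_{k+1}=-Q_k(\theta_{k+1})g_{k+1},\tag{2}$$

$$Q_k(\theta)=\theta I-\theta\frac{y_ks_k^T+s_ky_k^T}{y_k^Ts_k}+\left(1+\theta\frac{y_k^Ty_k}{y_k^Ts_k}\right)\frac{s_ks_k^T}{y_k^Ts_k},\tag{3}$$

where $\theta_{k+1}>0$. This is direction (15) of [1]. We write

$$\lambda_k=\|g_k\|,\quad \nu_k=\frac{g_k}{\lambda_k},\quad r_k=\frac{\lambda_{k+1}}{\lambda_k},\quad u_k=\frac{s_k}{\|s_k\|},\quad \Delta_k=f(x_k)-f(x_{k+1}),$$

$$m_k=-g_k^Tu_k,\qquad \tau_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k},\qquad a_k=y_k^Tu_k=(1-\tau_k)m_k.$$

Thus $m_k$ is the rate of descent at the start of step $k$. When one step is discussed, we omit the index $k$ and denote the index $k+1$ by a prime.

The Wolfe conditions, with $0<\sigma_1\le\sigma_2<1$, read

$$\Delta_k\ge\sigma_1m_k\|s_k\|,\qquad \tau_k\le\sigma_2.\tag{4}$$

The strong Wolfe conditions also require $\tau_k\ge-\sigma_2$. Along a descent direction, (4) gives $0<(1-\sigma_2)m_k\le a_k\le\|y_k\|$.

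We measure the scaling by $\Theta_k=\theta_{k+1}\,y_k^Ty_k/y_k^Ts_k$ and consider three choices.

**Shanno's scaling** [10] is $\theta_{k+1}=y^Ts/y^Ty$, so that $\Theta=1$.

**The spectral scaling** is $\theta^s=s^Ts/y^Ts$, so that $\Theta=\|y\|^2/a^2$.

**The anticipative scaling** is given by (30)–(33) of [1]. With $B=m\|s\|-\Delta$ and a parameter $\delta>0$, these formulas reduce to

$$\theta^a=\frac{\|s\|^2}{2B}\quad\text{if }B>0,\qquad \theta^a=\frac{(\Delta+\delta)^2}{2\delta m^2}\quad\text{otherwise}.$$

In the first case $B<m\|s\|$. In the second, $\theta^a\ge2\Delta/m^2\ge2\|s\|/m$. Hence in both cases

$$\theta^a\ge\frac{\|s\|}{2m}\ge\frac{1-\sigma_2}{2}\,\theta^s.\tag{5}$$

**Lemma 1.** *Suppose that $d_k$ is a descent direction, (4) holds and $g'\ne0$. Put $t=\tau/(1-\tau)$ and $p=g'+ty=(g'-\tau g)/(1-\tau)$. Then $p^Tu=0$, and the direction (2) satisfies*

$$d'/\theta'=-p+\beta u,\qquad a\beta=y^Tp+t\|y\|^2/\Theta,\tag{6}$$

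$$-g'^Td'/\theta'=\|p\|^2+t^2\|y\|^2/\Theta>0,\tag{7}$$

$$m'\ge\frac{m\,\|g'-\tau g\|}{\sqrt{1+1/\Theta}\,\|y\|},\qquad m'\ge\frac{a\lambda'}{(\Theta^{1/2}+\Theta^{-1/2})\|y\|}.\tag{8}$$

*Proof:* Since $g'^Tu=-ta$, we have $p^Tu=0$, and expanding (2) gives (6). Multiplying (6) by $g'=p-ty$ gives the identity in (7). Denote its right side by $S^2$. The Cauchy inequality gives

$$\lambda'\le\|p\|+|t|\|y\|\le\sqrt{1+\Theta}\,S,$$

so $S>0$.

As $p\perp u$, we have $(y^Tp)^2\le(\|y\|^2-a^2)\|p\|^2$. Hence $\|-p+(y^Tp/a)u\|\le\|p\|\|y\|/a$, and

$$\frac{\|d'\|}{\theta'}\le\frac{\|y\|}{a}\left(\|p\|+\frac{|t|\|y\|}{\Theta}\right)\le\frac{\|y\|}{a}\sqrt{1+1/\Theta}\;S.$$

Therefore $m'\ge aS/(\sqrt{1+1/\Theta}\,\|y\|)$. The bounds $S\ge\|p\|$ and $S\ge\lambda'/\sqrt{1+\Theta}$ give (8). ■

By (8), a small change in the gradient improves the next direction. Powell [8] observed this effect for the Polak–Ribière method, and it underlies Property (∗) of Gilbert and Nocedal [6].

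Two further effects come from inexact searches. The second term in the formula for $\beta$ can reverse the direction, and $p$ can nearly vanish. They lead to Theorems 4 and 3, respectively.

## 3. SCALCG ALGORITHM

We analyse the following scheme.

*Step 1. Initialization.* Choose $x_0$, and put $d_0=-g_0$, $k=0$.

*Step 2. Line search.* Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ for which (4) holds.

*Step 3. Direction.* If

$$g_{k+1}^Td_k>-10^{-3}\|g_{k+1}\|\|d_k\|,\tag{9}$$

compute $d_{k+1}$ from (2). Otherwise take any descent direction. Increase $k$ and return to Step 2.

The algorithm in Section 3 of [1] is an instance. It uses (2) when the angle test (9) or Powell's test $|g_{k+1}^Tg_k|\ge0.2\lambda_{k+1}^2$ holds, and a double BFGS update otherwise.

Another instance is the *memoryless iteration*, which uses (2) at every step. This is the iteration treated in Theorem 2 of [1].

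## 4. CONVERGENCE ANALYSIS FOR QUASICONVEX FUNCTIONS

Assume that $f$ is bounded below and quasiconvex, that is, all sets $\{x:f(x)\le c\}$ are convex. Let $L_0=\{x:f(x)\le f(x_0)\}$. Assume also that for each $\eta>0$ there is $h>0$ such that

$$\|\nabla f(x+v)-\nabla f(x)\|\le\eta\qquad(x\in L_0,\ \|v\|\le h).\tag{10}$$

If $L_0$ is bounded, then (10) and boundedness below are automatic. Condition (10) also holds when $\nabla f$ is uniformly continuous.

From (10) we get

$$|f(x+v)-f(x)-\nabla f(x)^Tv|\le\eta\|v\|\qquad(x\in L_0,\ \|v\|\le h).\tag{11}$$

Taking $v$ of length $h$ opposite to the gradient shows that $\Gamma=\sup_{L_0}\|\nabla f\|$ is finite. We also use the standard property of quasiconvex functions

$$f(z)\le f(x)\ \Longrightarrow\ \nabla f(x)^T(z-x)\le0.\tag{12}$$

Finally, assume that one of the following conditions holds throughout the run, where $\omega,\gamma>0$ are constants.

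- **(A)** $\Theta_k\ge\omega(\|y_k\|/a_k)^\gamma$.
- **(B)** $\Theta_k\ge1$, and the strong Wolfe conditions hold.
- **(C)** $\Theta_k\ge\omega$, and $f$ is convex.

The spectral scaling satisfies (A) with $\gamma=2$, and by (5) so does the anticipative one. In every case $\Theta_k\ge\omega$, where $\omega=1$ in (B). Below, $C$ denotes constants that depend only on $\sigma_1,\sigma_2,\omega,\gamma$.

**Lemma 2.** *For every step and every pair $(\eta,h)$ satisfying (10),*

$$\lambda\min\left\{h,\frac{\Delta}{\lambda'+\eta}\right\}\le m\|s\|\le\frac{\Delta}{\sigma_1}.\tag{13}$$

*Proof:* Let $v$ be $\nu$ times the minimum in (13). By (11), $f(x'+v)\le f(x)$, so (12) gives $g^T(s+v)\le0$. This is the first inequality. The second is (4). ■

Fix $\varepsilon>0$. Put $\eta=\kappa\varepsilon$, where $\kappa\in(0,1/2]$ will be chosen in Lemma 5, and take $h$ from (10). Call step $k$ *flat* if

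$$\lambda_k\ge\varepsilon,\qquad\lambda_{k+1}\ge\varepsilon,\qquad\Delta_k\le\sigma_1\eta h.$$

A flat step has $m\|s\|\le\eta h$. Put $\bar\sigma=(1+\sigma_2)/2$.

**Lemma 3.** *If $\kappa$ is small enough in terms of $\sigma_2$, every flat step has the following properties.*

(a) *$m\le\eta/(1-\sigma_2)$, and (9) holds.*

(b) *$\|\nu'-\nu\|\le2\kappa$.*

(c) *$r\ge\sigma_1/2$, $\ \tau\le r^2(1+\kappa)/(1-\kappa)$ and $\tau\le\bar\sigma r$.*

(d) *If $f$ is convex, then $\|y\|\le2\eta$.*

*Proof:* (a) If $\|s\|\le h$, then $(1-\sigma_2)m\le\|y\|\le\eta$. If $\|s\|>h$, then $m\le\eta$. Consequently $g'^Tu=-\tau m\ge-\kappa\lambda'/(1-\sigma_2)$, which gives (9).

(b) Suppose $\nu\ne\nu'$. Put $e=(\nu-\nu')/\|\nu-\nu'\|$ and $b=\|\nu-\nu'\|/2$, so that $\nu^Te=-\nu'^Te=b$. If $\lambda'b\le\eta$, then $b\le\kappa$. Otherwise (11) gives $f(x'+he)\le f(x)$. Then (12) gives $\lambda bh\le m\|s\|\le\eta h$, and again $b\le\kappa$.

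(c) The minimum in (13) is its second entry. Therefore $\sigma_1\lambda\le\lambda'+\eta\le2\lambda'$ and $\Delta\le(1+\kappa)r\,m\|s\|$.

The vector $v=-\Delta\nu/(\lambda-\eta)$ has length at most $h$, and $f(x+v)\le f(x')$ by (11). Thus $g'^T(v-s)\le0$, which gives

$$\tau m\|s\|\le\lambda'\|v\|\le\frac{r\Delta}{1-\kappa}\le\frac{1+\kappa}{1-\kappa}\,r^2m\|s\|.$$

If $\tau>0$, multiply this bound on $\tau$ by $\tau\le\sigma_2$. Since $\sigma_2<\bar\sigma^2$, we get $\tau\le\bar\sigma r$ for small $\kappa$.

(d) For $v=-hy/\|y\|$, convexity and (11) give

$$f(x)+g^T(s+v)\le f(x'+v)\le f(x')+g'^Tv+\eta h.$$

Hence $h\|y\|\le m\|s\|+\eta h\le2\eta h$. ■

By (a), the direction after a flat step is given by (2). For a flat step put $A=\lambda'-\tau\lambda$ and $E=\lambda'(\nu'-\nu)$. For small $\kappa$, Lemma 3 gives

$$y=(\lambda'-\lambda)\nu+E,\quad g'-\tau g=A\nu+E,\quad A\ge(1-\bar\sigma)\lambda',\quad\|E\|\le2\kappa\lambda'\le A/2.\tag{14}$$

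The first bound in (8) then yields

$$\frac{m'}{m}\ge\frac{c_1r}{|r-1|+2\kappa r},\qquad c_1=\frac{1-\bar\sigma}{2\sqrt{1+1/\omega}}.\tag{15}$$

The next lemma restricts when the gradient norm can fall.

**Lemma 4.** *Let $0<\mu\le1/2$, and let $\kappa$ be small enough in terms of $\mu,\sigma_1,\sigma_2,\omega,\gamma$. If steps $k$ and $k+1$ are flat, $|r_k-1|\ge\mu$ and $r_k\le1/\mu$, then $r_{k+1}>1-\mu$.*

*Proof:* Under (C), Lemma 3(d) gives $|r_k-1|\le2\kappa<\mu$, and there is nothing to prove. Assume (A) or (B). Unindexed quantities refer to step $k$. The symbol $o(1)$ denotes terms that tend to zero with $\kappa$, uniformly for fixed $\mu,\sigma_1,\sigma_2,\omega,\gamma$.

*The sign of $\beta$.* We claim that $\beta$ has the sign of $r-1$. Since $|\lambda'-\lambda|\ge\mu\lambda'/2$, (6) and (14) give

$$(1-\tau)a\beta=(\lambda'-\lambda)^2\left[R\,(1+o(1))+\frac{\tau}{\Theta}(1+o(1))\right],\qquad R=\frac{r-\tau}{r-1}.$$

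The number $R$ has the sign of $r-1$.

Under (A), we have $|\tau/R|\le1/(\mu(1-\bar\sigma))$. Also $a=-(\lambda'-\lambda)m/\lambda+E^Tu$, so $a/\|y\|=o(1)$ by Lemma 3(a). Hence $1/\Theta=o(1)$, and the claim follows.

Under (B), only the case $\tau R<0$ needs attention. If $r>1$ and $\tau<0$, then $R>1$ and $|\tau|\le\sigma_2$. If $r<1$ and $\tau>0$, then Lemma 3(c) and $1-r\ge\mu$ give $|R|\ge r(1-o(1))$ and $\tau\le\bar\sigma r$. In both cases $|\tau/R|\le\bar\sigma+o(1)$, and the claim follows from $\Theta\ge1$.

*Three collinear points.* Suppose that $r_{k+1}\le1-\mu$. Write $s_{k+1}=\zeta(-p+\beta u)$ with $\zeta>0$. By (7),

$$\zeta\|p\|^2\le-g_{k+1}^Ts_{k+1}\le\eta h.$$

By (14), $\|p\|\ge A/(2(1-\tau))$. If $\tau\ge0$, then $A/(1-\tau)\ge(1-\bar\sigma)\lambda'$. If $\tau<0$, this ratio is a convex combination of $\lambda$ and $\lambda'$, and so is at least $\mu\lambda'$. Hence $\|p\|\ge c_2\lambda'$ with $c_2=\mu(1-\bar\sigma)/2$, and for small $\kappa$

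$$\|\zeta p\|\le\frac{\eta h}{c_2\lambda'}\le\frac h2.$$

The points

$$z_0=x_k,\qquad z_1=x_{k+1},\qquad z_2=x_{k+2}+\zeta p=x_{k+1}+\zeta\beta u$$

are collinear. By (11), flatness and $\lambda_{k+2}\le\lambda'$,

$$|f(z_i+v)-f(x_{k+1})-g_{k+i}^Tv|\le(2+1/c_2)\eta h\qquad(i=0,1,2,\ \|v\|\le h/2).$$

Translate the three points by $v=\pm(h/2)\nu'$. By quasiconvexity, the value of $f$ at the middle point is at most the larger of the other two values. Put $b_i=g_{k+i}^T\nu'$. Using both signs, we see that the $b_i$ of the middle point lies within $4(2+1/c_2)\eta$ of the interval between the other two. For small $\kappa$, this tolerance is less than $\mu\lambda'/2$.

*The contradiction.* We have $b_1=\lambda'$ and $b_2\le(1-\mu)\lambda'$.

If $r\ge1+\mu$, then $\beta>0$, so $z_1$ is the middle point. But $b_0\le\lambda\le(1-\mu/2)\lambda'$, so $b_1$ exceeds both other numbers by at least $\mu\lambda'/2$.

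If $r\le1-\mu$, then $\beta<0$, so the middle point is $z_0$ or $z_2$. By Lemma 3(b), $b_0\ge(1-2\kappa^2)\lambda\ge(1+\mu/2)\lambda'$. Thus $b_0$ is above both other numbers, and $b_2$ is below both, by at least $\mu\lambda'/2$. Each case is impossible. ■

**Lemma 5.** *There are positive constants $\kappa,q,c_3$, depending only on $\sigma_1,\sigma_2,\omega,\gamma$, with the following property. Put $V_k=m_k\lambda_k^q$. If steps $j,\dots,j+l-1$ are flat, then*

$$V_{j+l}\ge c_3\,2^{l-1}V_j.\tag{16}$$

*Proof:* Take $q=2/c_1$ and $\kappa\le1/(2q)$. By (15), a flat step multiplies $V_k$ by at least

$$G(r)=\frac{c_1r^{q+1}}{|r-1|+2\kappa r}.$$

For $r\ge1$,

$$G(r)\ge c_1\frac{1+q(r-1)}{r-1+1/q}=2.$$

For $\sigma_1/2\le r<1$, we have $G(r)\ge c_3:=c_1(\sigma_1/2)^{q+1}$, and $c_3<1$.

Let $\kappa\le\mu\le1/2$. If $|r-1|<\mu$, then $G(r)\ge c_1(1-\mu)^{q+1}/(4\mu)$. If $r>1/\mu$, then $G(r)\ge c_1\mu^{-q}/2$. Choose $\mu$ so that both bounds are at least $4/c_3$. Then choose $\kappa$ small enough for all the preceding requirements.

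The flat steps fall into three types:

- Type I: $|r-1|<\mu$ or $r>1/\mu$. The factor is at least $4/c_3$.
- Type II: $1+\mu\le r\le1/\mu$. The factor is at least $2$.
- Type III: $r\le1-\mu$. The factor is at least $c_3$.

By Lemma 4, each step of type III, except possibly step $j$, directly follows a step of type I. Such a pair contributes a factor of at least $4$. Multiplying the factors gives (16). ■

**Theorem 1.** *Let $f$ be continuously differentiable, quasiconvex and bounded below, and let (10) hold. Suppose that the algorithm of Section 3 satisfies (A), (B) or (C); in particular, it may use the spectral or anticipative scaling with arbitrary Wolfe steps. Then either $g_k=0$ for some $k$, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Suppose in addition that $L_0$ is bounded and that every stationary point in $L_0$ is a global minimizer, as holds for convex and pseudoconvex $f$. Then every infinite run satisfies $f(x_k)\to\min f$ and $g_k\to0$.*

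*Proof:* If the first assertion fails, there is $\varepsilon>0$ with $\lambda_k\ge\varepsilon$ for all $k$. Since $\sum\Delta_k<\infty$, all sufficiently late steps are flat. Lemma 5 gives $V_k\to\infty$, which contradicts $V_k\le\Gamma^{q+1}$.

Under the additional assumptions, some cluster point is stationary and hence a minimizer. By monotonicity, $f(x_k)\to\min f$. All cluster points are therefore minimizers, and $g_k\to0$. ■

For this theorem it is enough that $f$ be quasiconvex on a convex level set $L_0$. Indeed, one may take $h<\Delta_0/(\Gamma+\eta)$, and then all points within $h$ of $x_1,x_2,\dots$ lie in $L_0$.

For convex $f$, Lemma 3(d) shows that flat steps also satisfy Powell's test. In that case the theorem covers the implementation in [1] that restarts by Powell's test alone.

## 5. WORST-CASE STUDY AND COMPARISONS

We now consider the memoryless iteration. Suppose that $\nabla f$ is $L$-Lipschitz on $R^n$ and that $f(x_0)-\inf f\le F$. Put

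$$K=LF/\varepsilon^2.$$

### 5.1. Shanno's scaling versus the spectral scaling: upper bounds

**Theorem 2.** *Let $f$ be quasiconvex and as above. Suppose that the memoryless iteration with Wolfe steps has $\|g_k\|\ge\varepsilon$ for $0\le k\le N$. The following bounds hold with $C$ depending only on $\sigma_1,\sigma_2$.*

(a) *With Shanno's scaling, $N\le CK$, provided that the strong Wolfe conditions hold or $f$ is convex.*

(b) *With the spectral scaling, $N\le\exp(CK)$.*

(c) *With the spectral scaling and $\|s_k\|\le D$ for all $k$, we have $N\le CK\log(2+K+LD/\varepsilon)$.*

*Proof:* Take $h=\eta/L$. The number $J$ of nonflat steps with $k<N$ is at most $K/(\sigma_1\kappa^2)$. The standard bound $\Gamma^2\le2LF$ gives $K\ge1/2$ and

$$\Lambda:=\log(\Gamma/\varepsilon)\le\tfrac12\log(2K).$$

Put $Z_k=\log(\Gamma^{q+1}/V_k)\ge0$. Then $Z_0\le(q+1)\Lambda$. By Lemma 5, a run of $l$ flat steps increases $Z_k$ by at most $C-l\log2$. There are at most $J+1$ maximal runs, so

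$$N\le C\Big(1+\Lambda+J+\sum_{k\text{ nonflat}}(Z_{k+1}-Z_k)^+\Big).\tag{17}$$

(a) The second bound in (8) gives $m'/m\ge(1-\sigma_2)r/(2(1+r))$. Hence

$$Z_{k+1}-Z_k\le C+(q+1)\log^+(1/r_k).$$

If $r<\sigma_1/2$, apply Lemma 2 to the pair $(\sigma_1\lambda/2,\ \sigma_1\lambda/(2L))$. The minimum in (13) cannot be its second entry, so $\Delta\ge\sigma_1^2\lambda^2/(2L)$. Then

$$\log(1/r)\le\lambda^2/\varepsilon^2\le2L\Delta/(\sigma_1\varepsilon)^2.$$

Thus every step satisfies $Z_{k+1}-Z_k\le C(1+L\Delta_k/\varepsilon^2)$, and (17) gives (a).

(b) Now (8) gives

$$m'\ge\frac{\lambda'a^2}{2\|y\|^2}\ge\frac{(1-\sigma_2)^2\varepsilon m^2}{8\Gamma^2}.$$

It follows that

$$Z_{k+1}-Z_k\le C(1+\Lambda)+\log(\Gamma/m_k).\tag{18}$$

Since $\log(\Gamma/m_k)\le Z_k$, a nonflat step satisfies $Z_{k+1}\le2Z_k+C(1+\Lambda)$. A run of flat steps adds at most $C$. Hence $Z_k\le C2^J(1+\Lambda)$ for all $k\le N$, and (17) gives (b).

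(c) At a nonflat step, Lemma 2 gives $m_kD\ge\sigma_1\varepsilon\eta h/(2\Gamma)$. Thus $\Gamma/m_k\le CK\,LD/\varepsilon$. Insert this in (18) and then in (17). ■

### 5.2. The spectral and anticipative scalings: an exponential lower bound

We use the interpolation theorem of Taylor, Hendrickx and Glineur [12, Theorem 4]. Let $0\le\mu_0<L$. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a $\mu_0$-strongly convex function with $L$-Lipschitz gradient if and only if, for all $i,j$,

$$D_{ij}\ge\frac{\|g_i-g_j\|^2/L+\mu_0\|x_i-x_j\|^2-2(\mu_0/L)(g_i-g_j)^T(x_i-x_j)}{2(1-\mu_0/L)},$$

where $D_{ij}=f_i-f_j-g_j^T(x_i-x_j)$. By continuity, such a function exists for some $\mu_0>0$ whenever

$$D_{ij}>\frac{\|g_i-g_j\|^2}{2L}\qquad(i\ne j).\tag{19}$$

**Theorem 3.** *Let $\sigma_1\le1/2$. There are $c,K_0>0$, depending only on $\sigma_2$, with the following property. For all $L,F,\varepsilon>0$ with $K\ge K_0$, there are a strongly convex function $f$ on $R^2$ with $L$-Lipschitz gradient, a point $x_0$ with $f(x_0)-\min f\le F$, and strong Wolfe steps such that the memoryless iteration has*

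$$\|g_k\|\ge\varepsilon\qquad\text{for all }k\le\exp(cK).$$

*This holds for both the spectral and the anticipative scaling. Test (9) holds at these steps, so the complete SCALCG algorithm admits the same iterates.*

*Proof:* The construction squares the rate of descent $J$ times, at a bounded cost in $f$ each time. It then makes the recovery last exponentially many steps, at a bounded total cost.

Rescaling $f$ and $x$ preserves $K$ and maps runs to runs. We may therefore fix

$$\tau=\min\{\sigma_2,1/4\},\qquad\varepsilon=10^{-4}\tau,\qquad L=16.$$

Let $J$ be large, $M=\lfloor2^{J/2}\rfloor$ and $N=2J+1+M$.

*Gradients and directions.* For the spectral scaling, (6) shows that $u_{k+1}$ depends only on $u_k,g_k,g_{k+1}$. So we can choose the gradients first and the steplengths afterwards. Write

$$u_k=(\cos\varphi_k,-\sin\varphi_k),\qquad n_k=(\sin\varphi_k,\cos\varphi_k).$$

Start with $\varphi_0=0$ and $g_0=-\varepsilon u_0$, and use three kinds of steps.

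- *Long steps*, for even $k\le2J$: $\ g_{k+1}=n_k$.
- *Squaring steps*, for odd $k<2J$: $\ g_{k+1}=\tau\big(g_k-(1-\tau)m_kn_k\big)$.
- *Slow steps*, for $2J<k<N$: $\ g_{k+1}=(\lambda_k+\varepsilon/M)n_k$.

The following facts hold by induction on $k$.

At a long or slow step, $\tau_k=0$ and $y_k^Tn_k\ge\lambda_{k+1}-\lambda_k>0$. Formula (6) gives

$$u_{k+1}=\frac{(y_k^Tn_k)u_k-m_kn_k}{\|y_k\|}.$$

Since $\lambda_{k+1}\ge1$, it follows that

$$m_{k+1}=\lambda_{k+1}m_k/\|y_k\|,\qquad0<\varphi_{k+1}-\varphi_k\le2m_{k+1}.\tag{20}$$

At a squaring step, $g_k=n_{k-1}$ and $\tau_k=\tau$. Put $b=g_k^Tn_k$. Then $u_{k-1}=m_kn_k+bu_k$, and (6) holds with

$$p=-\tau m_kn_k,\qquad\beta=\tau\big(b+(1+\tau)m_k\big).$$

Hence $u_{k+1}=\big(u_{k-1}+(1+\tau)m_ku_k\big)/W_k$, with a normalizing factor $W_k\ge1$. Consequently

$$\varphi_{k-1}<\varphi_{k+1}<\varphi_k,\qquad m_{k+1}=\frac{2\tau m_k^2}{W_k},\qquad-g_k^Tu_{k+1}=\frac{(1+\tau)m_k^2}{W_k}\ge m_{k+1}.\tag{21}$$

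Also $\tau/2\le\lambda_{k+1}\le1/2$ at a squaring step. So every long step has $1/2\le\|y_k\|\le2$.

We have $m_0=\varepsilon$ and $m_1\le\varepsilon$. For $k<2J$, (20) and (21) give $m_{k+2}\le m_k^2$ if $k$ is odd, and $m_{k+2}\le2m_k^2$ if $k$ is even. Therefore $m_{2J+1}\le\varepsilon^{2^J}$.

A slow step multiplies $m_k$ by at most $2M/\varepsilon$. For large $J$ we obtain

$$m_k\le\varepsilon^{2^J}(2M/\varepsilon)^M\le\varepsilon/M\qquad(2J<k\le N).$$

These estimates give $\varepsilon\le\lambda_k\le2$ and $0\le\varphi_k\le6\varepsilon$ for all $k\le N$, and (9) holds at each step. Each $g_j$ with $1\le j\le N$ makes an angle of at most $8\varepsilon$ with $(0,1)$. For these $j$,

$$\varphi\mapsto-g_j^T(\cos\varphi,-\sin\varphi)\quad\text{is increasing on }[0,6\varepsilon].\tag{22}$$

Moreover, the angles $\varphi_k$ of the long and slow steps increase with $k$.

*Points and values.* Call the squaring and slow steps *short*, and call a maximal run of short steps a *block*. Put $H_k=100$ for long steps and $H_k=\|y_k\|$ for short steps. The sum of the $H_k$ over a block is at most $2$; for the last block it is at most $13\varepsilon$.

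With $\vartheta=(1+\tau)/2\in(1/2,5/8]$, $x_0=0$ and $f_0=0$, define

$$x_{k+1}=x_k+s_k,\qquad s_k=\frac{H_k}{m_k}u_k,\qquad f_{k+1}=f_k-\vartheta H_k.$$

These steps satisfy the strong Wolfe conditions.

At a squaring step, $2B=(1-\tau)H_k=y_k^Ts_k$, so $\theta^a=\theta^s$. At the other steps, $u_{k+1}$ does not depend on the scaling. Thus both scalings generate these directions.

To supply a minimizer, append one more step, also called long, with

$$H_N=100,\qquad s_N=(100/\varepsilon)(1,-1),\qquad g_{N+1}=0,\qquad f_{N+1}=f_N-\vartheta H_N.$$

This step is not part of the run.

*Interpolation.* Put $\pi_{jk}=-g_j^Ts_k/H_k$, which equals $-g_j^Tu_k/m_k$ for $k<N$. Then

$$D_{ij}=\sum_{k=j}^{i-1}(\pi_{jk}-\vartheta)H_k\quad(i>j),\qquad D_{ij}=\sum_{k=i}^{j-1}(\vartheta-\pi_{jk})H_k\quad(i<j).\tag{23}$$

We prove three estimates. They are immediate for $j=N+1$, where $\pi_{jk}=0$.

(i) *If step $k$ is long, then $\pi_{jk}\ge1$ for $j\le k$, and $\pi_{jk}\le1/4$ for $j>k$.*

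For $k=N$, we have $\pi_{0N}=1$. The other gradients are nearly vertical with norm at least $\tau/2$, so $\pi_{jN}\ge\tau/(4\varepsilon)\ge1$.

Let $k\le2J$. The case $j=k$ is an equality, and $j=k-1$ is (21). For $1\le j\le k-2$, (22) and induction give

$$-g_j^Tu_k\ge-g_j^Tu_{k-2}\ge m_{k-2}\ge m_k.$$

For $j=0<k$, we have $-g_0^Tu_k\ge\varepsilon/2\ge m_k$.

Now let $j>k$. If step $j-1$ is long or slow, (22) gives $-g_j^Tu_k\le-g_j^Tu_{j-1}=0$. Otherwise step $j$ is long, and $-g_j^Tu_k\le m_j\le2m_k^2\le m_k/4$.

(ii) *If step $k$ is short and $x_j$ is an endpoint of a step in the same block, then $\pi_{jk}\ge7/8$ for $j\le k$, and $\pi_{jk}\le1/4$ for $j>k$.*

For a squaring step, the two values are $1$ and $\tau$. In the last block,

$$-g_j^Tu_k=\lambda_j\sin(\varphi_k-\varphi_{j-1}).$$

This is nonpositive for $j>k$. For $j\le k$, it is at least $m_k\lambda_j/\lambda_k\ge m_k/(1+\varepsilon)$.

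(iii) *If step $k$ is short, then $\pi_{jk}\ge0$ for all $j\le k$, and $\pi_{jk}\le5$ for all $j>k$.*

For $j\ge1$ before the block, apply (22) and (i) at the preceding long step. The case $j=0$ is clear. For $j\le N$ after the block, step $k$ is a squaring step, and (i) and (20) give

$$-g_j^Tu_k\le-g_j^Tu_{k-1}+2(\varphi_k-\varphi_{k-1})\le m_{k-1}/4+4m_k\le5m_k.$$

The remaining cases are in (ii).

Now take $i\ne j$. If the sum (23) contains no long step, then (ii) gives

$$D_{ij}\ge\tfrac14\sum\|y_k\|\ge\tfrac14\|g_i-g_j\|,$$

and $D_{ij}>0$. If it contains $l\ge1$ long steps, it meets at most $l+1$ blocks. Then (i) and (iii) give

$$D_{ij}\ge25l-10(l+1)\ge5.$$

Since $\|g_i-g_j\|\le4$, condition (19) holds with $L=16$ in both cases.

The interpolating function is strongly convex and is minimized at $x_{N+1}$. Its initial gap is at most $102(J+2)$. Take $J=\lfloor F/102\rfloor-2$, where $F=K\varepsilon^2/16$. Then $N\ge2^{J/2}\ge\exp(cK)$ for all large $K$. ■

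Theorems 2(b) and 3 show that, for $\sigma_1\le1/2$, the worst case of the spectral scaling is $\exp(\Theta(K))$. On the same functions, Shanno's scaling needs $O(K)$ iterations for all Wolfe steps.

The example uses very long steps, as Theorem 2(c) requires, and its modulus of strong convexity tends to zero as $K$ grows. It concerns the steplengths that the Wolfe conditions allow. A particular line search code need not select them.

### 5.3. Scalings of the same order as Shanno's: failure of convergence

The last result shows that $\gamma>0$ is needed in (A). It also shows that the constant $1$ in (B) cannot be replaced by an arbitrary positive constant, and that convexity cannot be dropped from (C).

**Theorem 4.** *Let $\sigma_1<1/2$. There are a quasiconvex $f\in C^\infty(R^2)$ with Lipschitz gradient and an infinite run of the memoryless iteration with strong Wolfe steps such that*

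$$0<\inf_k\Theta_k\le\sup_k\Theta_k<\infty,\qquad\inf_k\|g_k\|>0.$$

*The set $L_0$ is compact, and every stationary point in it is a global minimizer.*

*Proof:* Let $\chi$ be a smooth even convex function of superlinear growth, with $\chi=0$ on $[-1,1]$ and $\chi''>0$ elsewhere. For small $b>0$, define

$$f(X,Y)=\frac{Y+\chi(X)+\chi(Y)}{1+bX}\qquad(X>-1/b).$$

The numerator is convex, grows superlinearly and is positive on the line $X=-1/b$. Hence the level sets are convex and compact. A stationary point with value $c$ minimizes the convex function $Y+\chi(X)+\chi(Y)-c(1+bX)$, and so it minimizes $f$.

Compose $f$ with a smooth nondecreasing function that is the identity on $(-\infty,2]$ and constant on $[3,\infty)$. Extend the result to $R^2$ by that constant. This gives a smooth quasiconvex function with Lipschitz gradient, unchanged where $f\le2$.

Choose $E>1$ with $\sigma_1(E+1)<1$ and $E-1<\sigma_2(E+1)$, and then choose $\varrho\in(1/E,1)$. Put $e_k=(-1)^k$. For large $k$, define $x_k=(X_k,Y_k)$ by

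$$\chi'(X_k)=\tfrac12e_kE(1-\varrho)\varrho^k,\qquad Y_k=\varrho^k(1+bX_k)-\chi(X_k).$$

As $k\to\infty$, we have $X_k=e_k+o(1)$ and $\chi(X_k)\le|\chi'(X_k)|(|X_k|-1)=o(\varrho^k)$. Also

$$f(x_k)=\varrho^k,\qquad g_k=\frac{(\chi'(X_k)-b\varrho^k,\ 1)}{1+bX_k}.$$

Direct substitution gives

$$\frac{-g_k^Ts_k}{\Delta_k}=\frac{E+1-be_k}{1+be_k}+o(1),\qquad\frac{g_{k+1}^Ts_k}{\Delta_k}=\frac{\varrho E-1-be_k}{1-be_k}+o(1).$$

For small $b$ and large $k$, the strong Wolfe conditions therefore hold.

All limits below are taken along even or odd $k$. The number $t$ of Lemma 1 has a negative limit. So $p$ is a convex combination of $g_k$ and $g_{k+1}$. Its first component is $O(\varrho^k)$, and its second tends to some $P=1+O(b)$. Since $p^Ts_k=0$,

$$-p^Ts_{k+1}=-p^T(x_{k+2}-x_k)=\Delta_k\big[P(1+\varrho)(1+be_k)+o(1)\big]>0.$$

We can thus write $s_{k+1}=\zeta(-p+\beta u_k)$ with $\zeta=-p^Ts_{k+1}/\|p\|^2>0$. Here $\zeta\beta\to-2$, $\|s_k\|\to2$, and $y_k^Ts_k/\Delta_k$ tends to $(1+\varrho)E+O(b)$. Hence $a\beta$ tends to $-E+O(b)$.

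As $\|y_k\|\to2b/(1-b^2)$, the numbers

$$\Theta_k=\frac{t\|y_k\|^2}{a\beta-y_k^Tp}$$

have positive finite limits when $b$ is small. By (6), this scaling makes $d_{k+1}$ a positive multiple of $s_{k+1}$. Discard finitely many points and renumber.

It remains to arrange $d_0=-g_0$. Since $g_0^Ts_0<0$, there is an invertible matrix $T$ with $TT^Tg_0=-s_0$. In the variables $\tilde x=T^{-1}x$, the first step is a steepest descent step, and the Wolfe conditions are unchanged.

In the plane, the symmetric matrices $H$ with $Hy=s$ form a line. That line is $\theta\mapsto Q(\theta)$, and $\det Q(\theta)=\theta\|s\|^2/y^Ts$. The transformed matrices $T^{-1}Q_kT^{-T}$ satisfy the transformed secant equation, so they again have the form (3). Finally, $\Theta=\det Q\cdot\|y\|^2/\|s\|^2$ changes only by factors bounded above and away from zero. ■

## 6. CONCLUSION

The convergence theorem for SCALCG needs neither convexity nor a Lipschitz gradient. With a bounded initial level set, its conclusion holds for every continuously differentiable pseudoconvex function, and $\liminf\|g_k\|=0$ holds for every continuously differentiable quasiconvex one.

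The large scalings of SCALCG give this guarantee for all Wolfe steps, but they can be slow. For $\sigma_1\le1/2$, the memoryless iteration with the spectral scaling has worst-case complexity $\exp(\Theta(LF/\varepsilon^2))$. Shanno's scaling with strong Wolfe steps needs only $O(LF/\varepsilon^2)$ iterations.

For general quasiconvex functions, we have not settled Shanno's scaling under the weak Wolfe conditions, or the double update restarted by Powell's test alone. For the anticipative scaling we have proved convergence and the exponential lower bound, but no upper bound on the number of iterations.
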